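# Loop-Decorated Spanning Forests for Smoothing and Synchronization under Arbitrary Unitary Connections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jaquard, Amblard, Barthelmé and Tremblay estimate the solution of connection-aware Tikhonov smoothing by propagating a signal along a random multi-type spanning forest. Their method handles planar rotations only, and its fast sampler requires every cycle to be weakly inconsistent. We remove both restrictions. For every $O(d)$ or $U(d)$ connection, one ordinary run of Wilson's algorithm yields an unbiased estimate at all nodes, with an explicit variance. From $m\ge2$ runs we obtain at most $2/(m-2\log m)$ times their Rao–Blackwell variance formula, and we prove that the constant $2$ is optimal. We also construct a sparse random contraction whose mean is the smoothing operator. It gives concentration uniformly in the signal, and a guarantee for spectral synchronization in any dimension.

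## Introduction

In cryo-electron microscopy, structure from motion and vector-field processing, each node of a graph carries a vector in its own frame, and each edge carries the change of frame between its endpoints. These orthogonal or unitary $d\times d$ matrices form a *connection* $\psi$. The connection Laplacian $\mathsf L_\psi$ measures how far a signal is from agreeing with them.

**Tikhonov smoothing.** Given a signal $g$ and $q>0$, the minimizer of $q\|f-g\|^2+\langle f,\mathsf L_\psi f\rangle$ is $f_*=\mathsf Kg$, where $\mathsf K=q(\mathsf L_\psi+q\mathsf I)^{-1}$.

For $U(1)$ connections, the main theorem of Jaquard et al. [11, Theorem 2.4] estimates $f_*$ without bias from one multi-type spanning forest (MTSF), with variance at most $\langle g,(\mathsf I-\mathsf K^2)g\rangle$. Rao–Blackwellization lowers the variance to
$$\sigma^2=\langle g,(\mathsf K-\mathsf K^2)g\rangle .$$
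If every cycle has holonomy angle in $[-\pi/2,\pi/2]$ (*weak inconsistency*), an MTSF can be sampled in an expected number of random-walk steps at most
$$W=\operatorname{tr}\big((\mathsf L+q\mathsf I)^{-1}(\mathsf D+q\mathsf I)\big),$$
where $\mathsf L$ is the ordinary Laplacian and $\mathsf D$ the degree matrix. Without this condition, [11] resorts to self-normalized importance sampling, which is biased.

**Synchronization.** The spectral method for recovering the frames computes the $d$ leading eigenvectors of $\mathsf K$, so estimators of $\mathsf K$ serve this problem too. The conclusion of [11] asks whether weak inconsistency can be lifted without importance sampling, and whether similar estimators exist for $O(d)$.

### Our contributions

We answer both questions affirmatively. The following summarizes Theorems 2.2, 2.4 and 2.5.

**Theorem 0.1.** *Let $\psi$ be any orthogonal or unitary connection, of any rank.*

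1. *For any guess $h$ of the solution, $W$ expected walk steps give an unbiased estimator of $f_*$ with variance exactly $2\sigma^2+\|h-f_*\|^2$.*
2. *For $m\ge2$, $mW$ expected steps give an unbiased estimator with variance at most $2\sigma^2/(m-2\log m)$.*
3. *No unbiased algorithm reading $mW$ edges on average can guarantee variance $c\,\sigma^2$ on all graphs and connections with $c<2/m$.*

The choice $h=g$ in part 1 gives the variance $\langle g,(\mathsf I-\mathsf K^2)g\rangle$. This extends the guarantee of [11] to all connections, within the same bound on the number of steps.

Our forests have no unicycles, and their law ignores the connection. We keep the loops that Wilson's algorithm erases and redistribute them over the forest, so that the branch of *every* node becomes a complete random-walk trajectory. These trajectories share their tails, and one pass from the roots evaluates them all.

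**Uniform guarantees.** Theorem 3.1 builds from one run a sparse random contraction with mean $\mathsf K$. This extends the concentration bound of [11] to all connections. Proposition 3.2 gives estimators with $0\preceq\mathsf S\preceq\mathsf I$, which have both variance at most $\sigma^2$ and uniform concentration. For every $U(1)$ or $SU(2)$ connection two runs suffice, which meets the lower bound exactly.

### Related Work

Forest estimators for the trivial connection are due to Pilavcı et al. [21], building on [25, 2]. The MTSF sampler comes from Kassel and Kenyon [13] and Fanuel and Bardenet [4]; see [12] for $SU(2)$. Its exact cost is computed in [5] and can be smaller than $W$. For signed graphs, Sun and Zhang [22] recently gave a ratio estimator whose sample bound involves importance weights exponential in the number of negative cycles. The mean projection theorem [15] gives determinantal identities in any rank, but no random-walk sampler.

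Nearly-linear-time solvers for connection Laplacians [16] process the whole graph and are preferable at high accuracy. Local solvers [1, 6] estimate one coordinate at a time.

Several of our ingredients are classical:

- Adding a Poisson loop soup to a loop-erased path restores the walk [18], [17, Chapter 9].
- Wilson's algorithm produces such a soup (Le Jan [19, Chapter 8]; see also [5]).
- Kassel and Lévy [14] study holonomies of walks and soups in any rank.
- Endpoint and path-sum scores go back to [7, 24], and reusing an estimate as a control variate to [8, 10].
- Averaging over the orientations of a cycle appears in [12] and in the last supplementary section of [11], which asks how to extend it from one node to all nodes.

To our knowledge, the simultaneous decoration and the resulting estimators, the sharp constant, and the contractions of Section 3 are new.

### Organisation of the Paper

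Section 1 fixes notation. Section 2 presents the smoothing estimators and the lower bound. Section 3 treats operator estimates and synchronization. All proofs are in the Supplementary Material (Sections 5–10).

## 1. Background

### 1.1. Connection Laplacian

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a finite simple graph with $n\ge2$ nodes, edge weights $w_{xy}>0$ and weighted degrees $\deg x$. Signals take values in $\mathbf R^d$ or $\mathbf C^d$. A connection assigns to each oriented edge an orthogonal or unitary matrix $\psi_{xy}$, which carries vectors from $y$ to $x$, with $\psi_{yx}=\psi_{xy}^*$. Set
$$(\mathsf L_\psi f)(x)=\sum_y w_{xy}\big(f(x)-\psi_{xy}f(y)\big).$$

We allow node-dependent parameters $q_x>0$ and write $\mathsf Q=\operatorname{diag}(q_x)$ and $q(T)=\sum_{x\in T}q_x$. From now on, inner products, norms and adjoints on signals refer to
$$\langle u,v\rangle=\sum_xq_x\,u(x)^*v(x).$$
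The operator $\Delta=\mathsf Q^{-1}\mathsf L_\psi$ is then self-adjoint and positive semidefinite. Put
$$\mathsf K=(\mathsf I+\Delta)^{-1}=(\mathsf L_\psi+\mathsf Q)^{-1}\mathsf Q,\qquad f_*=\mathsf Kg,\qquad \sigma^2=\langle g,(\mathsf K-\mathsf K^2)g\rangle .$$
The variance of an unbiased estimator $f$ is $\mathbf E\|f-f_*\|^2$.

### 1.2. Killed Walks

The killed walk moves from $x$ to $y$ with probability $P_{xy}=w_{xy}/(\deg x+q_x)$ and dies with probability $\kappa_x=q_x/(\deg x+q_x)$. For a path $\omega=(x_0,\dots,x_k)$, write
$$p(\omega)=P_{x_0x_1}\cdots P_{x_{k-1}x_k},\qquad \psi_\omega=\psi_{x_0x_1}\cdots\psi_{x_{k-1}x_k}.$$
The Neumann series gives the Feynman–Kac formula for the blocks of $\mathsf K$:
$$\mathsf K_{ij}=\kappa_j\sum_{\omega:\,i\to j}p(\omega)\,\psi_\omega. \tag{1.1}$$

In continuous time, let $X_t$ jump from $x$ to $y$ at rate $w_{xy}/q_x$, and let $\tau$ be an independent exponential time of mean $1$. Up to time $\tau$, this is the killed walk with independent exponential durations, of mean $\kappa_x$ at each visit to $x$. We write $\Psi_t=\psi_\omega$, where $\omega$ is the path travelled by time $t$.

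For $x\in U\subseteq\mathcal V$, let $G_U(x)=[(\mathsf I-P_U)^{-1}]_{xx}$. This is the total weight of the closed paths at $x$ inside $U$, the trivial path included. Then
$$W:=\sum_xG_{\mathcal V}(x)=\operatorname{tr}\big((\mathsf L+\mathsf Q)^{-1}(\mathsf D+\mathsf Q)\big).$$

Walk steps, draws of a weighted random edge or of a uniform or exponential variable, and scalar operations have unit cost.

### 1.3. Wilson's Algorithm and its Loop Soup

Wilson's algorithm starts a killed walk at the first uncovered node, stops it when it dies or meets the current forest, and adds its loop erasure to the forest. It repeats this until all nodes are covered. We use three standard facts [25, 20, 2].

**(W1)** The output $\phi$ has probability proportional to $\prod_{\text{roots }r}q_r\prod_{e\in\phi}w_e$. Given the unrooted forest, a tree $T$ is therefore rooted at $j$ with probability $q_j/q(T)$.

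**(W2)** The branch $\eta_i$ from $i$ to its root is a loop-erased killed walk. For a self-avoiding path $\eta=(x_0,\dots,x_k)$ with $x_0=i$,
$$\mathbf P(\eta_i=\eta)=\kappa_{x_k}\,p(\eta)\prod_{a=0}^kG_{\mathcal V\setminus\{x_0,\dots,x_{a-1}\}}(x_a).$$

**(W3)** The expected number of steps is $W$.

A *loop* is a closed path of positive length, up to cyclic shift. Let $\mu$ be the image on loops of the measure $p(\omega)/|\omega|$ on closed paths, where $|\omega|$ is the length. A *soup* is a Poisson process of loops with intensity $\mu$.

To *cut* a closed path at $x$ made of $N$ excursions from $x$, list the cycle lengths of a uniform permutation of $N$ elements in uniformly random order. Then split the path into consecutive blocks with these numbers of excursions.

**Proposition 1.1** (Le Jan [19]). *For each node $x$, cut the closed path erased at $x$ by the walk that adds $x$ to the forest. The resulting loops form a soup independent of $\phi$.*

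A *run* will mean the forest together with this soup. Cutting takes time linear in the number of steps.

## 2. Random Estimators for Tikhonov Smoothing in Any Rank

### 2.1. Decorating the Branches

We attach the following independent marks to a run:

- a uniformly random ranking of the loops;
- for each loop and each node $x$ on it, a uniformly chosen visit to $x$ (reading the loop from that visit *opens it at $x$*);
- an exponential duration of mean $\kappa_x$ for each visit of a loop to a node $x$, and one further such duration for each node $x$.

Let $\eta=(x_0,\dots,x_k)$ be self-avoiding. Take the loops that visit $x_a$ and none of $x_{a+1},\dots,x_k$, open them at $x_a$, and concatenate them by rank into a closed path $\omega_a$. The *decoration* of $\eta$ is
$$\gamma(\eta)=\omega_0\,(x_0,x_1)\,\omega_1\cdots(x_{k-1},x_k)\,\omega_k. \tag{2.1}$$
Each step of a loop is preceded by the duration of the visit it leaves. The further duration of $x_a$ is spent at the end of $\omega_a$.

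**Proposition 2.1.** *For every node $i$, the timed path $\gamma_i=\gamma(\eta_i)$ has the law of $(X_t)_{0\le t\le\tau}$ started at $i$.*

Each loop is attached at the node of the branch closest to the root. Hence the closed path $\omega_x$ inserted at $x$ is the same for all branches through $x$: it consists of the loops that visit $x$ and no strict ancestor of $x$. A loop may be used at several nodes of the forest, but at most once on each branch.

### 2.2. A Global Estimator

Let $M_x=\psi_{\omega_x}$. For a signal $u$, let $b_x(u)$ be the integral of $\Psi_tu(X_t)$ along $\omega_x$ followed by the further duration of $x$.

**Algorithm 2.1** (input: the signal $g$ and a guess $h$).

1. Sample a marked run.
2. At each root $r$, set $\tilde f_h(r)=b_r(g-h)+M_r\,h(r)$.
3. Moving away from the roots, at a node $x$ with parent $y$ set
$$\tilde f_h(x)=b_x(g-h)+M_x\,\psi_{xy}\,\tilde f_h(y).$$

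**Theorem 2.2.** *For every connection and all signals $g,h$,*
$$\mathbf E\tilde f_h=f_*,\qquad \mathbf E\|\tilde f_h-f_*\|^2=2\sigma^2+\|h-f_*\|^2. \tag{2.2}$$
*Algorithm 2.1 uses $W$ walk steps and $O(d^3W)$ operations in expectation.*

**Remark 2.3.** For $h=g$ the integrals vanish. The algorithm then propagates the value of $g$ from each root, applying the extra rotation $M_x$ at each node, and (2.2) equals $\langle g,(\mathsf I-\mathsf K^2)g\rangle$. This is the expression in [11, Theorem 2.4]. For the MTSF estimator it should be read as an upper bound, since that estimator vanishes on unicycles.

### 2.3. Variance Reduction

By (2.2), a good estimate makes a good guess. We first build an estimate whose error is of order $\sigma^2$ at all frequencies.

Take two independent runs. From $i$, follow $\gamma_i$ in the first run to its endpoint $j$, then follow $\gamma_j$ in the second. With $\theta_i$ the total duration of this trajectory, set
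$$f_2(i)=\frac1{\theta_i}\int_0^{\theta_i}\Psi_t\,g(X_t)\,dt,\qquad a_2=1.$$
For $k\ge2$, apply Algorithm 2.1 with a fresh run and the guess $f_k$, and set
$$f_{k+1}=\frac{(a_k+1)f_k+\tilde f_{f_k}}{a_k+2},\qquad a_{k+1}=a_k+1-\frac1{a_k+1}. \tag{2.3}$$

**Theorem 2.4.** *For every connection and every $m\ge2$, the estimator $f_m$ is linear in $g$ and unbiased, and*
$$\mathbf E\|f_m-f_*\|^2\le\frac{2\sigma^2}{a_m},\qquad a_m\ge\max\Big(\frac m2,\ m-2\log m\Big).$$
*It uses $mW$ walk steps and $O(d^3mW)$ operations in expectation.*

In particular, four runs bring the variance down to at most $\sigma^2$.

### 2.4. Optimality of the Constant

The estimators above read at most one matrix $\psi_e$ per walk step. We compare them with arbitrary randomized algorithms that know $\mathcal G$, $\mathsf Q$ and $g$, and read the matrices $\psi_e$ adaptively.

**Theorem 2.5.** *Fix $c>0$ and $d\ge1$. Take the unweighted complete graph on $n$ nodes, $q_x=n^{-1/2}$, and $g$ constant equal to a unit vector. Suppose an algorithm is unbiased with variance at most $c\,\sigma^2$ for every connection with values in $\{\pm\mathsf I\}$. Then on the trivial connection it reads at least $(2-o(1))W/c$ edges in expectation, as $n\to\infty$.*

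Under weak inconsistency, the estimator of [11] achieves $c=1$ with at most $W$ steps. So in the worst case the price of admitting all connections is a factor of two in variance times cost, whatever the rank.

## 3. Randomized Synchronization in Any Rank

### 3.1. A Sparse Random Contraction

Eigenvector computations need an approximation of $\mathsf K$ that is valid for all signals at once. Averaging over all roots of a tree, as in [11], is no longer cheap, because moving the root changes where the loops attach. We instead give different nodes different roots, in a balanced way.

Sample a marked run and forget the roots. List the nodes of each tree $T$ in a depth-first order that depends only on $T$. Divide a circle of length $q(T)$ into consecutive arcs $I_x$ of length $q_x$, in this order, and draw an independent uniform shift $\xi_T$ of the circle. For $i,j\in T$, let $[i,j]$ be the tree path from $i$ to $j$ and set
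$$\mathsf S_{ij}=\frac{|\{s\in I_i:\ s+\xi_T\in I_j\}|}{q_i}\ \psi_{\gamma([i,j])}. \tag{3.1}$$
Blocks between different trees are zero.

**Theorem 3.1.** *For every connection, $\mathbf E\,\mathsf S=\mathsf K$ and $\|\mathsf S\|\le1$. The matrix $\mathsf S$ has at most $2n$ nonzero blocks. It can be computed with $W$ walk steps and $O(d^3(W+n\log^2n))$ operations in expectation.*

*Let $\varepsilon,\delta\in(0,1)$, and let $\overline{\mathsf S}$ be the average of $m\ge4\varepsilon^{-2}\log(2nd/\delta)$ independent copies of $(\mathsf S+\mathsf S^*)/2$. Then*
$$\mathbf P\big(\|\overline{\mathsf S}-\mathsf K\|\le\varepsilon\big)\ge1-\delta. \tag{3.2}$$

Suppose the $d$-th and $(d+1)$-th largest eigenvalues of $\mathsf K$ differ by $\zeta>2\varepsilon$. On the event in (3.2), Weyl's inequality and the $\sin\Theta$ theorem [3] give $\|\sin\Theta\|\le\varepsilon/(\zeta-\varepsilon)$ between the leading $d$-dimensional eigenspaces of $\overline{\mathsf S}$ and $\mathsf K$. The same runs can therefore be reused throughout a power iteration.

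### 3.2. Positive Estimators

If $\mathbf E\,\mathsf S=\mathsf K$ and $0\preceq\mathsf S\preceq\mathsf I$, then $\mathbf E\,\mathsf S^2\preceq\mathsf K$. So $\mathsf Sg$ has variance at most $\sigma^2$, and (3.2) holds with the same proof.

**Proposition 3.2.** *A random operator with $\mathbf E\,\mathsf S=\mathsf K$ and $0\preceq\mathsf S\preceq\mathsf I$ can be sampled and applied to a signal at the following expected costs.*

*(a) If $\psi_\omega+\psi_\omega^*$ is a multiple of the identity for every closed path $\omega$: $2W$ walk steps and $O(d^3W)$ operations. This covers all $U(1)$, $SO(2)$ and $SU(2)$ connections.*

*(b) If $q_x=q$ is constant and the connection is arbitrary: $O\big(d^2(n+\sum_ew_e/q)\big)$ operations.*

For fixed $d$, part (b) matches the running-time bound $O(n+|\mathcal E|/q)$ stated in [11] for unweighted graphs. That bound can be much larger than $W$.

## 4. Conclusion and Perspectives

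Keeping the erased loops makes forest propagation unbiased for all unitary connections, with the best possible worst-case constant in variance times cost.

Some questions remain open. Theorem 2.5 concerns the worst case, and on weakly inconsistent $U(1)$ connections the Rao–Blackwellized MTSF estimator still has the better guarantee. The MTSF sampler also becomes faster as inconsistency grows, whereas our cost does not depend on $\psi$. Finally, in general rank our variance and concentration bounds at $O(W)$ steps come from different estimators. We do not know whether a single positive contraction can be obtained at that cost.

# Supplementary Material

## 5. Proof of Proposition 1.1

The results of this section are known [17, 19]. We prove them in the form we need.

**Lemma 5.1.** *Let $x\in U$, and let $\mathcal A$ be the set of loops that stay in $U$ and visit $x$. Then $\mu(\mathcal A)=\log G_U(x)$, and:*

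*(a) Opening at $x$ the loops of a soup that lie in $\mathcal A$, and concatenating them in uniformly random order, gives the closed path $\omega$ with probability $p(\omega)/G_U(x)$.*

*(b) Cutting a closed path with this law gives a Poisson process with intensity $\mu|_{\mathcal A}$.*

*Proof.* Let $\omega$ be a closed path at $x$ in $U$ with $N(\omega)\ge1$ excursions. It arises by cyclic shift from exactly $|\omega|$ pairs consisting of a closed path and one of its visits to $x$. Each pair has weight $p(\omega)/(|\omega|N(\omega))$. The opened loops therefore form a Poisson process with intensity $p(\omega)/N(\omega)$.

Let $\rho$ be the total weight of single excursions, so that $G_U(x)=1/(1-\rho)$. The total intensity is $\sum_{N\ge1}\rho^N/N=\log G_U(x)$. Hence the randomly ordered list of opened loops equals $(\omega_1,\dots,\omega_k)$ with probability
$$\frac{p(\omega_1\cdots\omega_k)}{G_U(x)}\cdot\frac1{k!\,N(\omega_1)\cdots N(\omega_k)}. \tag{5.1}$$

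A uniform permutation has $m_l$ cycles of each length $l$ with probability $1/\prod_l l^{m_l}m_l!$. A given ordering of these lengths then has probability $\prod_lm_l!/k!$. So the second factor of (5.1) is the probability that cutting $\omega_1\cdots\omega_k$ returns $(\omega_1,\dots,\omega_k)$. Both claims follow. ∎

Now list the nodes $v_1,\dots,v_n$ in the order in which Wilson's algorithm adds them, reading each new branch from its starting point. This order is determined by $\phi$. Put $U_k=\{v_k,\dots,v_n\}$.

Decompose each walk at its last visits to the nodes of its loop erasure. The executions with output $\phi$ then correspond bijectively to sequences $(\omega^1,\dots,\omega^n)$, where $\omega^k$ is a closed path at $v_k$ in $U_k$. The probability of an execution is $\prod_kp(\omega^k)$ times a factor depending only on $\phi$. Given $\phi$, the $\omega^k$ are thus independent, with laws $p(\cdot)/G_{U_k}(v_k)$.

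The sets $\{\ell:\ell\subseteq U_k,\ v_k\in\ell\}$ partition all loops. By Lemma 5.1(b), the conditional law of the cut loops is that of a soup, whatever $\phi$ is. ∎

## 6. Proof of Proposition 2.1

Fix a self-avoiding path $\eta=(x_0,\dots,x_k)$ from $i$ to $j$, and set $U_a=\mathcal V\setminus\{x_{a+1},\dots,x_k\}$. The paths $\omega_a$ in (2.1) are built from disjoint sets of loops. By Lemma 5.1(a) they are independent, with laws $p(\cdot)/G_{U_a}(x_a)$. By Proposition 1.1 they are independent of the event $\{\eta_i=\eta\}$.

Cramer's rule gives $G_U(x)=\det(\mathsf I-P_{U\setminus x})/\det(\mathsf I-P_U)$. The product in (W2) therefore telescopes, and does not depend on the order in which the nodes of $\eta$ are removed. In particular it equals $\prod_aG_{U_a}(x_a)$. So the probability that $\eta_i=\eta$ and the inserted paths are $\omega_0,\dots,\omega_k$ is
$$\kappa_j\,p(\eta)\prod_ap(\omega_a). \tag{6.1}$$

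Every path $\omega$ from $i$ to $j$ has exactly one decomposition (2.1) with $\eta$ self-avoiding and $\omega_a\subseteq U_a$. Indeed, $\omega_k$ must be the part of $\omega$ from its first visit to $j$ onward. Remove it together with the preceding step, and repeat on what remains.

Thus (6.1) says that $\mathbf P(\gamma_i=\omega)=\kappa_jp(\omega)$, which is the law of the killed walk. Distinct visits of $\gamma_i$ carry distinct duration marks. These are conditionally independent exponentials with the required means. ∎

## 7. Proofs of Theorems 2.2 and 2.4

**Two identities.** Conditioning on the first jump gives the covariant Feynman–Kac formula (see [14]):
$$\mathbf E_i[\Psi_tu(X_t)]=(e^{-t\Delta}u)(i). \tag{7.1}$$
For $s\le t$, unitarity shows that $\Psi_s^*\Psi_t$ is the transport along the path travelled between times $s$ and $t$. The measure $(q_x)$ is invariant for $X$. The Markov property at time $s$ and (7.1) then give
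$$\sum_iq_i\,\mathbf E_i\big[(\Psi_su(X_s))^*\,\Psi_tv(X_t)\big]=\langle u,e^{-(t-s)\Delta}v\rangle. \tag{7.2}$$

The mean and variance of an estimator depend only on its law at each node separately. The dependence between the paths $\gamma_i$ therefore plays no role below.

**Proof of Theorem 2.2.** Put $u=g-h$. Unrolling the recursion and applying Proposition 2.1, $\tilde f_h(i)$ has the law of
$$\Psi_\tau h(X_\tau)+\int_0^\tau\Psi_tu(X_t)\,dt,\qquad X_0=i.$$
For $\lambda\ge0$, the four expectations
$$\mathbf Ee^{-\lambda\tau},\quad \mathbf E\int_0^\tau e^{-\lambda t}dt,\quad \mathbf E\int_0^\tau e^{-\lambda(\tau-t)}dt,\quad \mathbf E\iint_{0<s<t<\tau}e^{-\lambda(t-s)}ds\,dt$$
all equal $1/(1+\lambda)$. By (7.1) and the spectral theorem, $\mathbf E\tilde f_h=\mathsf Kh+\mathsf Ku=f_*$. By (7.2),
$$\begin{aligned}\mathbf E\|\tilde f_h\|^2&=\|h\|^2+2\operatorname{Re}\langle u,\mathsf Kh\rangle+2\langle u,\mathsf Ku\rangle\\&=\|h\|^2+2\langle g,f_*\rangle-2\operatorname{Re}\langle h,f_*\rangle .\end{aligned}$$
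Subtracting $\|f_*\|^2$ and using $\sigma^2=\langle g,f_*\rangle-\|f_*\|^2$ gives (2.2).

For the cost, summarize a timed path by its transport, its integral and its duration. Concatenation acts by
$$(M,b,t)(M',b',t')=(MM',\ b+Mb',\ t+t'), \tag{7.3}$$
at cost $O(d^3)$. Compute the summaries of all prefixes and suffixes of each loop. Each opening of the loop then costs one product.

List at each node, by rank, the loops that visit it. Traverse the forest depth first from the roots. On entering $x$, multiply the unflagged loops of its list and flag them. On finishing the subtree of $x$, remove these flags. The loops multiplied at $x$ are exactly those that avoid its strict ancestors.

The number of products is linear in $n$ plus the total length of the loops, and this sum is the number of walk steps. Now apply (W3). ∎

**Proof of Theorem 2.4.** The first two runs are independent. By Proposition 2.1 and the Markov property, the trajectory defining $f_2(i)$ is $X$ run up to an independent time $\theta$ with density $te^{-t}$. Since
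$$\mathbf E\,\frac1\theta\int_0^\theta e^{-\lambda s}ds=\int_0^\infty e^{-t}\int_0^te^{-\lambda s}ds\,dt=\frac1{1+\lambda},$$
the estimator $f_2$ is unbiased.

The distance between two independent uniform points of $[0,1]$ has density $2(1-z)$. By (7.2), $\mathbf E\|f_2\|^2=\langle g,F(\Delta)g\rangle$, where $F(0)=1$ and, for $\lambda>0$,
$$F(\lambda)=\int_0^1\frac{2(1-z)}{(1+\lambda z)^2}\,dz=\frac{2(\lambda-\log(1+\lambda))}{\lambda^2}\le\frac2{2+\lambda}.$$
The last step uses $\log(1+\lambda)\ge2\lambda/(2+\lambda)$. Hence
$$F(\lambda)-\frac1{(1+\lambda)^2}\le\frac{3+2\lambda}{2+\lambda}\cdot\frac{\lambda}{(1+\lambda)^2}\le\frac{2\lambda}{(1+\lambda)^2}.$$
As $\mathsf K-\mathsf K^2=\Delta(\mathsf I+\Delta)^{-2}$, the variance $v_2$ of $f_2$ is at most $2\sigma^2$.

Suppose $f_k$ is unbiased with variance $v_k\le2\sigma^2/a$, where $a=a_k$. By Theorem 2.2 applied conditionally on $f_k$, the error $\tilde f_{f_k}-f_*$ is conditionally centered. It is thus orthogonal to $f_k-f_*$, and its mean square is $2\sigma^2+v_k$. So $f_{k+1}$ is unbiased and
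$$v_{k+1}=\frac{(a+1)^2v_k+2\sigma^2+v_k}{(a+2)^2}\le2\sigma^2\,\frac{a+1}{a(a+2)}=\frac{2\sigma^2}{a_{k+1}}.$$

Each increment of $a_k$ is at least $1/2$, so $a_k\ge k/2$. Substituting this in (2.3) gives, for $m\ge2$,
$$a_m\ge m-1-\sum_{k=2}^{m-1}\frac2{k+2}\ge m-1-2\log\frac{m+1}3\ge m-2\log m .$$

Linearity in $g$ follows by induction. The traversal above computes the summaries of all $\gamma_i$, and $f_2(i)$ needs one more product (7.3). This gives the cost. ∎

## 8. Proof of Theorem 2.5

Write $q=n^{-1/2}$. For the trivial connection, $f_*=g$ and $\sigma^2=0$, so the algorithm outputs $g$ almost surely. Let $\pi_e$ be the probability that it reads the edge $e=\{x,y\}$ on this input.

Now change $\psi_e$ to $-\mathsf I$, and let $f_*$ and $\sigma^2$ refer to the new connection. Put
$$\alpha=\|g-f_*\|^2,\qquad J=\langle g,g-f_*\rangle=\alpha+\sigma^2.$$

Run the algorithm on both inputs with the same random seed. The two executions agree until $e$ is read. Hence the difference $Z$ between the new output and $g$ vanishes outside an event of probability $\pi_e$. By unbiasedness and Cauchy–Schwarz,
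$$\alpha=\|\mathbf EZ\|^2\le\pi_e\,\mathbf E\|Z\|^2\le\pi_e(\alpha+c\sigma^2).$$
Also $\sigma^2\le J$ and $\alpha\ge J^2/\|g\|^2=J^2/(qn)$. As $J>0$ by the computation below, we get
$$\pi_e\ge\frac{\alpha}{\alpha+cJ}\ge\frac{J}{J+cqn}. \tag{8.1}$$

By symmetry, $f_*$ equals $s\,g$ at $x$ and $y$, and $t\,g$ elsewhere, where
$$(n+q)s-(n-2)t=q,\qquad (2+q)t-2s=q.$$
Solving gives
$$s=\frac{q(n+q)}{q(n+q)+2q+4}\longrightarrow1 .$$
We have $q(g-f_*)=\mathsf L_\psi f_*$, and $\mathsf L_\psi g$ equals $2g$ at $x$ and $y$ and vanishes elsewhere. Hence $J=4s\to4$.

Summing (8.1) over the $\binom n2$ edges gives at least $(2-o(1))n^{3/2}/c$ expected reads. The eigenvalues of $\mathsf L$ are $0$ and $n$, the latter with multiplicity $n-1$, so
$$W=(n-1+q)\Big(\frac1q+\frac{n-1}{n+q}\Big)=(1+o(1))\,n^{3/2}.\qquad∎$$

## 9. Proof of Theorem 3.1

**Unbiasedness.** The average over $\xi_T$ of the scalar factor in (3.1) is $q_j/q(T)$. By (W1), this is the conditional probability that $T$ is rooted at $j$, in which case $\eta_i=[i,j]$. The marked soup is independent of the rooted forest. By Proposition 2.1 and (1.1),
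$$\mathbf E\,\mathsf S_{ij}=\mathbf E\big[\mathbf 1_{\{\gamma_i\text{ ends at }j\}}\,\psi_{\gamma_i}\big]=\mathsf K_{ij}.$$

**Norm and sparsity.** Let $v(s)$ be the node whose arc contains $s$. By Jensen's inequality and unitarity,
$$q_i\,|(\mathsf Sg)(i)|^2\le\int_{I_i}|g(v(s+\xi_T))|^2\,ds .$$
Summing over $i$ gives $\|\mathsf Sg\|\le\|g\|$, because a shift preserves length. The pair $(v(s),v(s+\xi_T))$ changes at most $2|T|$ times around the circle, which bounds the number of blocks.

**The sweep.** Let $s$ go once around the circle, with one token at $v(s)$ and another at $v(s+\xi_T)$. When the node of a token changes, move the token to its new node through the tree, one edge at a time. Almost surely the two tokens never move at the same $s$. Since the order is depth first, each token crosses each edge once in each direction.

Suppose a token steps from $x$ to $y$, and let $C_{xy}$ be the component of $T\setminus\{x\}$ containing $y$. If the other token lies in $C_{xy}$, the step removes $x$ from one end of the path between the tokens. Otherwise it adds $y$ at that end.

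The moving token makes this step at a point of the circle determined by $T$. The other token's point is then uniform, so the step is a removal with probability $q(C_{xy})/q(T)$. These probabilities sum to at most $1$ over $y$. Given the forest, each node is therefore removed at most twice on average. It is added at most three times on average, counting the construction of the initial path. These counts are independent of the soup.

**Maintaining the transport.** Compute the transports of all opened loops as in Section 7. Number the nodes of the current path by consecutive integers, extending the numbering at either end as needed. For each loop, keep a double-ended queue of the path nodes it visits. The last entry is the node where (2.1) attaches the loop.

Store the factors of $\psi_{\gamma([i,j])}$ at the leaves of a balanced search tree. An attached loop has key (position of its node, rank), and an edge of the path has key (position of its first endpoint, $\infty$). Each internal vertex stores the ordered product of its leaves, so the top vertex holds $\psi_{\gamma([i,j])}$.

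Let $N$ be the number of loops and $N_x$ the number that visit $x$. Adding or removing $x$ changes $O(1+N_x)$ leaves, each at a cost of $O(\log(n+N))$ matrix products.

By Lemma 5.1, $\mathbf EN_x=\log G_{\mathcal V}(x)$. Concavity of the logarithm gives
$$n+\mathbf EN\le\sum_x(1+\mathbf EN_x)\le\nu:=n\big(1+\log(W/n)\big).$$
For Poisson counts, $\mathbf E[N_x\log(n+N)]=\mathbf EN_x\cdot\mathbf E\log(n+N+1)$. By Jensen's inequality, the sweeps thus use $O(\nu\log(\nu+1))$ products in expectation.

If $W\le n^2$, this is $O(n\log^2n)$. Otherwise $\nu\le2\sqrt{nW}\le2W^{3/4}$, and it is $O(W)$.

**Concentration.** We use the matrix Bernstein inequality [23, Theorem 1.4], applied to both signs. For independent centered self-adjoint $Y_k$ of dimension $nd$ with $\|Y_k\|\le R$ and $\|\sum_k\mathbf EY_k^2\|\le v$, it states that
$$\mathbf P\Big(\Big\|\sum_kY_k\Big\|\ge t\Big)\le2nd\,\exp\Big(-\frac{t^2/2}{v+Rt/3}\Big).$$
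Take $Y_k=H_k-\mathsf K$, where the $H_k$ are the copies of $(\mathsf S+\mathsf S^*)/2$. Then $\|Y_k\|\le2$ and $0\preceq\mathbf EY_k^2=\mathbf EH_k^2-\mathsf K^2\preceq\mathsf I$. With $v=m$ and $t=m\varepsilon$, the bound is at most $2nd\,e^{-3m\varepsilon^2/10}\le\delta$. ∎

## 10. Proof of Proposition 3.2

**(a)** For a loop $\ell$ and any opening $\omega$ of it, write $\psi_\omega+\psi_\omega^*=2c_\ell\mathsf I$. Taking traces shows that $c_\ell$ lies in $[-1,1]$ and does not depend on the opening.

Sample two independent runs. Keep the first forest and both soups, whose union has intensity $2\mu$. Select each loop independently with probability $(1-c_\ell)/2$, and delete all nodes on selected loops. The selected loops form a Poisson process with intensity $(1-c_\ell)\mu(d\ell)$, independent of the forest. Define
$$\mathsf S_{ij}=\frac{q_j}{q(T)}\,\psi_{[i,j]}$$
if $i$ and $j$ lie in the same tree $T$ of the original forest and $[i,j]$ has no deleted node. Set $\mathsf S_{ij}=0$ otherwise.

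On each surviving component $C\subseteq T$, the operator $\mathsf S$ is $q(C)/q(T)$ times the orthogonal projection onto the signals that satisfy $f(x)=\psi_{xy}f(y)$ on the tree edges of $C$. Hence $0\preceq\mathsf S\preceq\mathsf I$, and two passes over the forest apply $\mathsf S$. By (W1),
$$\mathbf E\,\mathsf S_{ij}=\sum_{\eta:\,i\to j}\mathbf P(\eta_i=\eta)\,\psi_\eta\,\exp\Big(-\int_{\ell\cap\eta\ne\emptyset}(1-c_\ell)\,d\mu\Big). \tag{10.1}$$

A closed path and its reversal have the same weight $p$, and their transports are adjoint. The law of $\gamma(\eta)$ is therefore unchanged if each opened loop is reversed independently with probability $1/2$. Averaging over these reversals replaces each loop factor by the scalar $c_\ell$. By the exponential formula for Poisson processes,
$$\mathbf E\,\psi_{\gamma(\eta)}=\psi_\eta\,\mathbf E\prod_{\ell\cap\eta\neq\emptyset}c_\ell=\psi_\eta\exp\Big(-\int_{\ell\cap\eta\ne\emptyset}(1-c_\ell)\,d\mu\Big).$$
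So (10.1) equals $\mathbf E[\mathbf 1_{\{\gamma_i\text{ ends at }j\}}\psi_{\gamma_i}]=\mathsf K_{ij}$.

**(b)** We use the stirring process [9], with transport along the edges. For $e=\{x,y\}$, let $R_e$ be the unitary operator that replaces $(u(x),u(y))$ by $(\psi_{xy}u(y),\psi_{yx}u(x))$ and fixes the other values. Then $\Delta=\sum_e(w_e/q)(\mathsf I-R_e)$.

Let each edge $e$ ring at the times of an independent Poisson process of rate $w_e/q$. Let $U_t$ be the product, from left to right in time order, of the $R_e$ that have rung by time $t$. For $s\le t$, the operator $U_s^*U_t$ is the product over $(s,t]$. Hence $\mathbf E\,U_s^*U_t=e^{-|t-s|\Delta}$ for all $s,t$.

Draw an independent time $\theta$ with density $t^2e^{-t}/2$, and set
$$B=\frac1\theta\int_0^\theta U_t\,dt,\qquad \mathsf S=B^*B .$$
Since $\|B\|\le1$, we have $0\preceq\mathsf S\preceq\mathsf I$. As in Section 7, $\mathbf E\,\mathsf S$ acts on the $\lambda$-eigenspace of $\Delta$ as multiplication by
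$$\int_0^1\frac{2(1-z)}{(1+\lambda z)^3}\,dz=\frac1{1+\lambda}.$$
Thus $\mathbf E\,\mathsf S=\mathsf K$.

There are $3\sum_ew_e/q$ rings before time $\theta$ on average. To compute $\theta Bu$, start from $0$ at time $\theta$ and go backward, adding $u$ at unit rate and applying $R_e$ at each ring. To compute $\theta B^*u$, go forward, updating $U_t^*u$ and accumulating its integral. In both passes, store the time of each node's last update, and update a node only when an incident edge rings and once at the end. Each ring then costs $O(d^2)$, which gives the stated bound. ∎
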